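\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}
\newtheorem{cor}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\adj}{adj}

\title{When Do the Forced Responses of a Linear System with a Finite Input Alphabet Admit Arbitrarily Fine Uniform Bisimulations?}
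\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time linear systems whose input ranges over a finite alphabet containing zero. Fan and Tarraf constructed finite uniform bisimulations for Schur stable systems whose set of forced responses has a disconnected closure. We show that on this set, as soon as it is nonzero, neither hypothesis is needed for existence. We then ask when the equivalence classes can be made arbitrarily small. For a controllable pair $(A,B)$, this is possible for every alphabet that gives a nonzero response if and only if $A$ is Schur stable and no eigenvalue of $A$ is an algebraic number with a conjugate on the unit circle. Every stable rational matrix qualifies. Under this condition we achieve the smallest possible number of classes, up to a factor independent of the accuracy. The classes need not be regular. Finally, for stable systems, we show that disconnectedness is exactly the condition for having classes at positive distance from one another.
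\end{abstract}

\section{Introduction}

Finite state models allow the methods of automata theory to be applied to systems with a continuous state. Approximate models are available for broad classes of stable systems \cite{TMD04,PGT08}. Exact models, obtained as quotients of the state space by a bisimulation, are scarcer. They have been found for O-minimal hybrid systems \cite{LPS00}, for certain controllable linear systems \cite{TP06}, and for stable switched linear systems \cite{GDLB14}.

For linear systems with a finite input alphabet, exact models were studied by Fan and Tarraf \cite{FT15} under the name of finite uniform bisimulations. Their main theorem produces one with two classes when the system is Schur stable, zero is an input, and the closure of the set $\cA$ of forced responses is disconnected. With a stronger disjointness assumption and an invertible state matrix, they obtain arbitrarily small classes. These conditions exclude simple systems, such as $x_{t+1}=\frac23x_t+u_t$ with $u_t\in\{0,1,2,3\}$, for which the closure of $\cA$ is an interval.

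A separate literature, on numeration systems, studies when finite automata can recognize that two digit strings have the same value \cite{Mer13,ATZ14}. There the answer depends on the algebraic conjugates of the base.

In this paper we show that the same arithmetic governs bisimulations on $\cA$. For alphabets containing zero, our contributions are as follows.
\begin{enumerate}
\item We show that a finite uniform bisimulation on $\cA$ exists whenever $\cA\neq\{0\}$.
\item For Schur stable systems with $\cA\ne\{0\}$ that satisfy an arithmetic condition, which we call nonresonance, we construct finite uniform bisimulations on $\cA$ with arbitrarily small classes. The number of classes is optimal up to a factor depending only on the system. Nonresonance is automatic when $A$ is rational, and we give an algorithm for rational data.
\item We show that a resonant eigenvalue of a stable controllable system is a real obstruction. For explicit alphabets, every finite uniform bisimulation, on any invariant set, has a class whose diameter exceeds a fixed positive bound.
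\item We deduce a necessary and sufficient condition for a controllable pair to admit arbitrarily fine bisimulations on $\cA$ for all alphabets with $\cA\ne\{0\}$.
\item We show that, for stable systems, the disconnectedness hypothesis of \cite{FT15} is equivalent to the existence of a bisimulation on $\cA$ with classes at positive distance.
\end{enumerate}

\emph{Paper Organization}: Section~\ref{sec:defn} contains the definitions. Section~\ref{sec:setup} poses the problems and discusses related work. The results are stated in Section~\ref{sec:results}, the algorithm is given in Section~\ref{sec:algo}, and the proofs occupy Section~\ref{sec:proofs}. Examples and open questions follow in Sections~\ref{sec:eg} and~\ref{sec:concl}. The Appendix states the classical facts that we use.

\emph{Notation}: Distances and diameters are measured in the $1$-norm unless stated otherwise, and $\cl$ denotes closure. A matrix is Schur stable if its eigenvalues lie in the open unit disc. For a polynomial or power series $P=\sum_{i\ge0}P_iz^i$, we write $\|P\|_1=\sum_i|P_i|$, $\|P\|_\infty=\sup_i|P_i|$ and $[P]_k=\sum_{i<k}P_iz^i$, and we set $P_i=0$ for $i<0$. Irreducible always means irreducible over $\Q$. The length of a word $w$ is $|w|$, and the empty word is allowed.

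\section{Finite Uniform Bisimulations}
\label{sec:defn}

\subsection{Basic Notions}

Consider a system $x_{t+1}=f_{u_t}(x_t)$ on $\R^n$ with inputs $u_t\in\cU$. A set $\cS$ is \emph{invariant} if $f_u(\cS)\subset\cS$ for all $u\in\cU$.

\begin{defn}[\cite{FT15}]
An equivalence relation $\sim$ on an invariant set $\cS$ is a \emph{finite uniform bisimulation} if it has finitely many classes, at least two, and
\begin{equation}
\label{eq:bisim}
x\sim x'\ \Longrightarrow\ f_u(x)\sim f_u(x')\qquad\text{for all }u\in\cU .
\end{equation}
\end{defn}

Such a relation is called \emph{regular} in \cite{FT15} when each class is an open set together with some of its boundary points. We use two other properties.

\begin{defn}
A finite uniform bisimulation is \emph{$\epsilon$-fine} if all its classes have diameter at most $\epsilon$. It is \emph{separated} if any two distinct classes are at positive distance.
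\end{defn}

\subsection{Deterministic Finite State Bisimulation Models}

Let $\cQ$ be the set of classes. By \eqref{eq:bisim}, the maps $\delta_u[x]=[f_u(x)]$ define a deterministic finite state machine (DFM) on $\cQ$. Its state is at all times a function of the state of the system. If the bisimulation is $\epsilon$-fine, the state of the DFM in turn determines that of the system to within $\epsilon$.

For a word $w=(w_0,\dots,w_{k-1})$ over $\cU$, we put $f_w=f_{w_0}\circ\dots\circ f_{w_{k-1}}$, and similarly for other families of maps indexed by $\cU$. Thus $w_0$ is the most recent input, $f_{ww'}=f_w\circ f_{w'}$, and $\delta_w[x]=[f_w(x)]$.

\section{Problem Setup and Formulation}
\label{sec:setup}

\subsection{Systems of Interest \& Problem Statement}

Throughout the paper, the system is
\begin{equation}
\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad u_t\in\cU,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $\cU\subset\R^m$ is a finite set \emph{containing $0$}. Then
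\[
f_w(x)=A^{|w|}x+\sum_{i<|w|}A^iBw_i .
\]
The set of forced responses,
\[
\cA=\{f_w(0): w\text{ is a word over }\cU\},
\]
is the smallest invariant set containing the origin. It is the set on which the proof of \cite[Theorem 1]{FT15} constructs a bisimulation. When $\cA$ is bounded, let $N(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $\cA$. Every $\epsilon$-fine bisimulation on $\cA$ has at least $N(\epsilon)$ classes, and $N(\epsilon)=O(\epsilon^{-n})$ as $\epsilon\to0$.

\begin{problem}
\label{pr:exist}
When does \eqref{eq:plant} have a finite uniform bisimulation on $\cA$? When does it have a separated one?
\end{problem}

\begin{problem}
\label{pr:fine}
When does \eqref{eq:plant} have an $\epsilon$-fine bisimulation on $\cA$ for every small $\epsilon$, and how many classes are needed?
\end{problem}

\subsection{Comparison with Existing Work}

\begin{itemize}
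\item The strongest results we know on these problems are those of \cite{FT15}. Theorem 1 there assumes that $A$ is Schur stable and $\cl(\cA)$ is disconnected. Theorem 3 and Remark 1 there give arbitrarily fine bisimulations when $A$ is Schur stable and invertible, $|\cU|>1$, and the sets $f_u(\cl(\cA))$ are pairwise disjoint. Their classes record a fixed number of the most recent inputs. We allow these sets to overlap, and we allow different input histories to lead to the same state.

\item Rounding the state to a grid gives an approximate model of a stable system \cite{TMD04,PGT08}, and this is the first step of our construction. Such a model is generally not a quotient, since two histories leading to the same state may lead to different grid points. We make it exact at the cost of a constant factor in size, using a version of the subset construction \cite{RS59}.

\item In the scalar case, our Lemma~\ref{lem:carry} is known. Mercat \cite{Mer13} showed that equality of expansions is recognized by a finite automaton when the base is transcendental or has no conjugate of modulus one, and that this fails otherwise for suitable digits; see also \cite[Theorem 3]{ATZ14}. A similar condition governs parallel addition in integer matrix bases \cite{FPS23}. The failure of such an automaton only rules out one way of constructing a bisimulation. Theorem~\ref{thm:obstr} rules out all of them.

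\item Theorem~\ref{thm:obstr} is akin to the results of Lindenstrauss and Schmidt \cite{LS04} on the absence of symbolic covers for nonexpansive group automorphisms. From that subject we borrow the coding of real sequences by rounding, and the density of the central directions in a torus. We combine these with words of minimal rank, a standard device of automata theory.
\end{itemize}

\section{Statement of Main Results}
\label{sec:results}

\subsection{Sufficient Conditions and Construction}

We first remove both stability and disconnectedness from \cite[Theorem 1]{FT15}.

\begin{thm}
\label{thm:exist}
For any system \eqref{eq:plant} and any finite set $\mathcal F\subset\cA$ with at least two points, there is a finite uniform bisimulation on $\cA$ under which the points of $\mathcal F$ are pairwise inequivalent. In particular, a finite uniform bisimulation on $\cA$ exists if and only if $B\cU\ne\{0\}$. The number of classes can be made arbitrarily large if and only if $A^nB\cU\ne\{0\}$.
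\end{thm}

This follows from the classical residual finiteness of finitely generated $\Z[z]$-modules. The classes are congruence classes, and they may say nothing about the position of the state. Problem~\ref{pr:fine} is therefore the substantial one. It requires two definitions.

\begin{defn}
A \emph{resonant polynomial} is an irreducible $g\in\Z[z]$ with a root of modulus one. A complex number is \emph{resonant} if it is a root of such a polynomial. System \eqref{eq:plant} is \emph{resonant} if the additive group $\cM$ generated by $\cA$ contains a vector $v\ne0$ with $g(A)v=0$ for some resonant $g$.
\end{defn}

If $A$ has no resonant eigenvalue, then $g(A)$ is invertible for every resonant $g$. The system is then nonresonant for all $B$ and $\cU$.

\begin{defn}
Let $\Delta=\{Bu-Bu':u,u'\in\cU\}$. A \emph{loop} is a finite sequence $c_0,\dots,c_J$ with
\begin{equation}
\label{eq:loop}
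c_0=c_J=0,\qquad c_{j+1}=Ac_j+e_j,\quad e_j\in\Delta .
\end{equation}
The \emph{carry set} $\cC$ consists of all vectors that occur in loops.
\end{defn}

In other words, $\cC$ consists of the differences between two trajectories that start together and later merge.

\begin{thm}
\label{thm:fine}
Let $A$ be Schur stable and $B\cU\ne\{0\}$. If \eqref{eq:plant} is nonresonant, then $\cC$ is finite. Whenever $\cC$ is finite, there is a constant $\kappa=\kappa(A,B,\cU)$ such that, for every $0<\epsilon<\diam(\cA)$, there is an $\epsilon$-fine finite uniform bisimulation on $\cA$ whose set of classes satisfies
\begin{equation}
\label{eq:count}
N(\epsilon)\le|\cQ|\le\kappa N(\epsilon).
\end{equation}
\end{thm}

\begin{cor}
\label{cor:rational}
If $A\in\Q^{n\times n}$ is Schur stable, the conclusions of Theorem~\ref{thm:fine} hold for all real $B$ and $\cU$ with $B\cU\neq\{0\}$. If $B$, $\cU$ and $\epsilon$ are also rational, Algorithm~\ref{algo} computes the corresponding DFM.
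\end{cor}

\begin{rmk}
The hypotheses of \cite[Theorem 3]{FT15} force $\cC=\{0\}$. Indeed, $f_u(x)=f_{u'}(x')$ with $x,x'\in\cA$ then implies $u=u'$ and $x=x'$, so distinct states never merge. Theorem~\ref{thm:fine} thus covers all those systems. Even for them it can lower the exponent in the number of classes (Example~\ref{eg:plane}).
\end{rmk}

\begin{rmk}
Suppose that $A$ is Schur stable with no resonant eigenvalue, and $B\cU\ne\{0\}$. Then any finite set $\mathcal X_0$ of initial states can be included. Apply Theorem~\ref{thm:fine} with input matrix $I$ and alphabet $B\cU\cup\mathcal X_0$. The forced responses of this larger system form an invariant set of \eqref{eq:plant} containing $\mathcal X_0$.
\end{rmk}

\subsection{Necessary Conditions}

The next result allows any invariant set and assumes no regularity of the classes.

\begin{thm}
\label{thm:obstr}
Let $A$ be Schur stable, let $g$ be a resonant polynomial, and let $h=\lfloor\|g\|_1/2\rfloor$. Suppose that $\ell_0,\dots,\ell_p\in\R^m$ satisfy
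\[
v=\sum_{i=0}^pA^iB\ell_i\ne0,\qquad g(A)v=0 .
\]
Then there is $\mu=\mu(A,g,v)>0$ with the following property. If $H\ge h$ is an integer and
\begin{equation}
\label{eq:alphabet}
\cU\supset\Big\{\sum_{i=0}^pn_i\ell_i: n_i\in\Z,\ |n_i|\le H\Big\},
\end{equation}
then every finite uniform bisimulation, on every invariant set of \eqref{eq:plant}, has a class of diameter at least $\mu\,(H-h+\frac18)$.
\end{thm}

Together, Theorems~\ref{thm:fine} and~\ref{thm:obstr} give our main result. We state it for alphabets drawn from a prescribed group, such as $\R^m$ or $\Z^m$.

\begin{thm}
\label{thm:main}
Let $(A,B)$ be controllable, and let $\cL$ be an additive subgroup of $\R^m$ that spans $\R^m$. Call a finite alphabet $\cU$ \emph{admissible} if $0\in\cU\subset\cL$ and $B\cU\ne\{0\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every admissible $\cU$ and every $\epsilon>0$, there is an $\epsilon$-fine finite uniform bisimulation on $\cA$.
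\item[(b)] For every admissible $\cU$, such bisimulations exist with $O(N(\epsilon))$ classes as $\epsilon\to0$.
\item[(c)] $A$ is Schur stable, and $g(A)v\neq0$ for every resonant $g$ and every nonzero $v$ in the group $\sum_{i\ge0}A^iB\cL$.
\end{enumerate}
For $\cL=\R^m$, condition (c) says that $A$ is Schur stable and has no resonant eigenvalue.
\end{thm}

Our last result identifies what the hypothesis of \cite[Theorem 1]{FT15} characterizes, and completes the answer to Problem~\ref{pr:exist}. Its ``if'' part for $j=2$ is due to Fan and Tarraf.

\begin{thm}
\label{thm:sep}
Let $A$ be Schur stable and let $j\ge2$ be an integer. There is a separated finite uniform bisimulation on $\cA$ with at least $j$ classes if and only if $\cl(\cA)$ has at least $j$ connected components. Every separated one extends to a finite uniform bisimulation with open classes on an invariant neighborhood of $\cl(\cA)$.
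\end{thm}

\begin{rmk}
Theorems~\ref{thm:exist}, \ref{thm:fine} and~\ref{thm:main} concern the countable set $\cA$. Their classes may interlace (Example~\ref{eg:overlap}), and we do not claim that they extend to regular bisimulations. Also, Theorem~\ref{thm:main} concerns all admissible alphabets at once. It does not decide the case of a single resonant system with a small alphabet.
\end{rmk}

\section{Constructive Algorithm}
\label{sec:algo}

Let $A$ be Schur stable. Choose a rational $\sigma\in(0,1)$ and an integer $k_0\ge1$ with $\|A^{k_0}\|_1\le\sigma^{k_0}$, and put $\|x\|_*=\sum_{i<k_0}\sigma^{-i}\|A^ix\|_1$. For some constant $b\ge1$,
\begin{equation}
\label{eq:norm}
\|x\|_1\le\|x\|_*\le b\|x\|_1,\qquad\|Ax\|_*\le\sigma\|x\|_* .
\end{equation}
In particular, $\|x\|_*\le\max_u\|Bu\|_*/(1-\sigma)$ for all $x\in\cA$.

The algorithm first builds an approximate model, consisting of a finite grid $\Gamma\subset\cA$ and maps $\tau_u:\Gamma\to\Gamma$. It then runs this model along all histories that could still merge with the actual one. Each such history is recorded as a pair: its carry, and its grid point. For $\Sigma\subset\cC\times\Gamma$ and $u\in\cU$, the update is
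\begin{equation}
\label{eq:theta}
\Theta_u(\Sigma)=\big\{(Ac+Bu-Bu',\,\tau_{u'}(y)):(c,y)\in\Sigma,\ u'\in\cU\big\}\cap(\cC\times\Gamma).
\end{equation}

\begin{algorithm}[H]
\caption{Computing an $\epsilon$-Fine Bisimulation Model}
\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $A$, $B$, $\cU$, $\epsilon$
\State \textbf{Compute}: the carry set $\cC$ (see the proof of Corollary~\ref{cor:rational}).
\State $r\gets(1-\sigma)\epsilon/2$, \ $\Gamma\gets\{0\}$.
\While{$\tau_u(y)$ is undefined for some $y\in\Gamma$ and $u\in\cU$}
\State If $\|f_u(y)-y'\|_*>r$ for all $y'\in\Gamma$, add $f_u(y)$ to $\Gamma$.
\State \textbf{Choose}: $\tau_u(y)\in\Gamma$ with $\|f_u(y)-\tau_u(y)\|_*\le r$.
\EndWhile
\State $\Sigma_0\gets\{(0,0)\}$. Replace $\Sigma_0$ by $\Theta_0(\Sigma_0)$ until it stops changing.
\State \textbf{Compute}: the collection $\cQ$ of sets reachable from $\Sigma_0$ under the maps $\Theta_u$.
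\State \textbf{Return}: the DFM with states $\cQ$, initial state $\Sigma_0$ and transitions $\Theta_u$.
\end{algorithmic}
\end{algorithm}

\section{Derivation of Main Results}
\label{sec:proofs}

Since $0\in\cU$, each vector $A^iBu$ lies in $\cA$, and these vectors generate $\cM$. We regard $\cM$ as a $\Z[z]$-module in which $z$ acts as $A$. As a module, it is generated by the finite set $B\cU$.

\subsection{Derivation of Theorem \ref{thm:exist}}

\begin{lem}
\label{lem:bounded}
If $\cA$ is bounded, then $A^iBu\to0$ for every $u\in\cU$.
\end{lem}

\begin{proof}
For every finite set $I$ of indices, $\sum_{i\in I}A^iBu\in\cA$. Fix a coordinate, and take the indices at which that coordinate of $A^iBu$ has a given sign. The corresponding partial sums are bounded. Hence the series $\sum_iA^iBu$ converges absolutely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $0\ne v\in\cM$, and choose a maximal ideal $\mathfrak m$ of $\Z[z]$ containing the annihilator of $v$. No element of $1+\mathfrak m$ annihilates $v$. By (F1) in the Appendix, $v\notin\mathfrak m^k\cM$ for some $k$. Each quotient $\mathfrak m^i\cM/\mathfrak m^{i+1}\cM$ is a finite-dimensional space over the finite field $\Z[z]/\mathfrak m$. Therefore $\mathfrak m^k\cM$ has finite index in $\cM$.

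Do this for each difference $v$ of two distinct points of $\mathcal F$, and let $\mathcal N$ be the intersection of the resulting submodules. Define $x\sim x'$ by $x-x'\in\mathcal N$. This relation has finitely many classes and separates the points of $\mathcal F$. It satisfies \eqref{eq:bisim} because $A\mathcal N\subset\mathcal N$.

The set $\cA$ has two or more points exactly when $B\cU\ne\{0\}$. It remains to show that $\cA$ is finite exactly when $A^nB\cU=\{0\}$. One direction is clear. If $\cA$ is finite, Lemma~\ref{lem:bounded} shows that $A^iBu=0$ for large $i$. Since $\ker A^i\subset\ker A^n$ for all $i$, we get $A^nBu=0$.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:fine} \& Corollary \ref{cor:rational}}

\begin{lem}
\label{lem:carry}
If \eqref{eq:plant} is nonresonant, then $\cC$ is finite.
\end{lem}

\begin{proof}
The $\Q$-span of $\cM$ is a finitely generated $\Q[z]$-module. By (F2), it is a finite direct sum of modules $\Q[z]$ and $\Q[z]/(g^k)$, with $g\in\Z[z]$ irreducible. The projections onto the summands commute with $A$. It suffices to show that the projection of $\cC$ onto each summand is finite. We keep the notation of \eqref{eq:loop} for a projected loop.

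\emph{Summands $\Q[z]$.} Here $c_{j+1}=zc_j+e_j$. Let $s\ge1$ bound the degrees of the projected elements of $\Delta$. If $\deg c_j\ge s$, the degree increases at every later step, and the loop cannot return to $0$. Hence $\deg c_j<s$. Moreover $c_j=\sum_{l<j}z^le_{j-1-l}$. Each coefficient of $c_j$ is therefore a sum of at most $s$ numbers from a fixed finite set. This leaves finitely many possibilities.

\emph{Summands $\Q[z]/(g^k)$.} This summand contains a nonzero vector annihilated by $g$, and a nonzero integer multiple of that vector lies in $\cM$. By nonresonance, $g$ has no root on the unit circle. Identify the summand with $\Q^s$. Then $z$ acts by a rational matrix $F$ with no eigenvalue on the unit circle.

Put $X=\sum_{j\le J}c_jz^j$ and $E=\sum_{j<J}e_jz^{j+1}$, regarded as polynomials with coefficients in $\Q^s$. Since $c_0=c_J=0$, we have $(I-zF)X=E$. Write $\det(I-zF)=\varkappa\,\phi(z)$, where $\varkappa\in\Q\setminus\{0\}$ and $\phi\in\Z[z]$ is primitive. Then
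\begin{equation}
\label{eq:adj}
\phi X=\varkappa^{-1}\adj(I-zF)\,E .
\end{equation}
The coefficients on the right belong to a finite subset of $\Q^s$ that does not depend on the loop. Let $D$ be a common denominator for this subset. By (F3), all $c_j$ lie in $D^{-1}\Z^s$.

Since $\phi$ has no zero on the unit circle, $1/\phi$ has a Laurent expansion near that circle with absolutely summable coefficients. Multiplying \eqref{eq:adj} by this expansion bounds the $c_j$ independently of the loop. A bounded subset of $D^{-1}\Z^s$ is finite.
\end{proof}

We will use the following closure property:
\begin{equation}
\label{eq:closure}
x,x'\in\cA,\quad e\in\Delta,\quad A(x-x')+e\in\cC\quad\Longrightarrow\quad x-x'\in\cC .
\end{equation}
To see it, represent $x$ and $x'$ by words of equal length, padding with zero inputs. Their difference steers the recursion in \eqref{eq:loop} from $0$ to $x-x'$. One more step leads into $\cC$, and from there the recursion can be steered back to $0$.

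Now let $\Gamma$ be any finite set containing $0$, with maps $\tau_u:\Gamma\to\Gamma$ such that $\tau_0(0)=0$. For $y\in\Gamma$ and $x\in\cA$, define
\[
\cZ_y=\{f_w(0):\tau_w(0)=y\},\qquad
\Sigma(x)=\{(c,y)\in\cC\times\Gamma: x-c\in\cZ_y\}.
\]
The sets $\cZ_y$ cover $\cA$, but they may overlap.

\begin{lem}
\label{lem:update}
For all $x\in\cA$ and $u\in\cU$, we have $\Sigma(f_u(x))=\Theta_u(\Sigma(x))$.
\end{lem}

\begin{proof}
Let $(c,y)\in\Sigma(x)$ and $u'\in\cU$, and suppose that $c^+=Ac+Bu-Bu'$ lies in $\cC$. Then
\[
f_u(x)-c^+=f_{u'}(x-c)\in\cZ_{\tau_{u'}(y)} .
\]
This proves $\Theta_u(\Sigma(x))\subset\Sigma(f_u(x))$.

Conversely, let $(c^+,y^+)\in\Sigma(f_u(x))$. There is a word $w$ with $f_u(x)-c^+=f_w(0)$ and $\tau_w(0)=y^+$. Since $f_0(0)=0$ and $\tau_0(0)=0$, we may assume that $w$ is nonempty, say $w=u'w'$. Put $c=x-f_{w'}(0)$ and $y=\tau_{w'}(0)$. Then $Ac+Bu-Bu'=c^+$, so $c\in\cC$ by \eqref{eq:closure}. Thus $(c,y)\in\Sigma(x)$ and $\tau_{u'}(y)=y^+$, which gives $(c^+,y^+)\in\Theta_u(\Sigma(x))$.
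\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
The first assertion is Lemma~\ref{lem:carry}. Assume that $\cC$ is finite, and construct $r$, $\Gamma$ and $\tau_u$ as in Algorithm~\ref{algo}. The points of $\Gamma$ lie in the bounded set $\cA$, and their mutual $*$-distances exceed $r$. Hence the construction stops, and $\tau_0(0)=0$. Induction on $|w|$, using \eqref{eq:norm}, gives
\begin{equation}
\label{eq:track}
\|f_w(0)-\tau_w(0)\|_*\le\frac r{1-\sigma}=\frac\epsilon2 .
\end{equation}

Define $x\sim x'$ by $\Sigma(x)=\Sigma(x')$. There are finitely many classes, and \eqref{eq:bisim} holds by Lemma~\ref{lem:update}. Every $\Sigma(x)$ contains a pair $(0,y)$, and the class of $x$ is then contained in $\cZ_y$. By \eqref{eq:track} and \eqref{eq:norm}, its diameter is at most $\epsilon$. Since $\epsilon<\diam(\cA)$, there are at least two classes. Thus $\sim$ is an $\epsilon$-fine finite uniform bisimulation, and the lower bound in \eqref{eq:count} follows.

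It remains to count the classes. The $*$-balls of radius $r/2$ around the points of $\Gamma$ are disjoint. Comparing volumes, a closed $*$-ball of radius $b\epsilon$ contains at most
\[
\nu=\Big(1+\frac{2b\epsilon}r\Big)^n=\Big(1+\frac{4b}{1-\sigma}\Big)^n
\]
points of $\Gamma$. This number does not depend on $\epsilon$. Every set of diameter at most $\epsilon$ lies in such a ball, so $|\Gamma|\le\nu N(\epsilon)$.

Fix $y\in\Gamma$, and suppose that $(0,y)\in\Sigma(x)$. For any $(c,y')\in\Sigma(x)$, two applications of \eqref{eq:track} give $\|y'-(y-c)\|_*\le\epsilon$. So $\Sigma(x)$ is contained in a set of at most $\nu|\cC|$ pairs that depends only on $y$. Therefore
\[
|\cQ|\le2^{\nu|\cC|}\,|\Gamma|\le\nu\,2^{\nu|\cC|}N(\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rational}]
If $A$ is rational, every conjugate of an eigenvalue is again an eigenvalue, and so has modulus less than one. Hence $A$ has no resonant eigenvalue, and Theorem~\ref{thm:fine} applies.

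Suppose now that all the data are rational. The argument around \eqref{eq:adj}, applied with $F=A$ on $\Q^n$, yields a computable integer $D$ with $\cC\subset D^{-1}\Z^n$. Also $\|c\|_*\le2\max_u\|Bu\|_*/(1-\sigma)$ for all $c\in\cC$. On the finite set defined by these two conditions, form the directed graph with edges $c\to Ac+e$, $e\in\Delta$. Then $\cC$ is the strongly connected component of $0$, so it can be computed.

By Lemma~\ref{lem:update}, it only remains to check that the algorithm finds $\Sigma_0=\Sigma(0)$. The map $\Theta_0$ preserves inclusions, and $(0,0)\in\Theta_0(\{(0,0)\})$. Hence the sets $\Theta_0^k(\{(0,0)\})$ increase with $k$ and stabilize. They lie in $\Sigma(0)$, because $\Sigma(0)$ contains $(0,0)$ and is fixed by $\Theta_0$.

Conversely, every element of $\Sigma(0)$ has the form $(-f_w(0),\tau_w(0))$ with $-f_w(0)\in\cC$. If $w=u'w'$, then $-f_{w'}(0)\in\cC$ by \eqref{eq:closure}. Induction on $|w|$ now shows that this element lies in $\Theta_0^{|w|}(\{(0,0)\})$.
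\end{proof}

\subsection{Derivation of Necessary Conditions}

The proof of Theorem~\ref{thm:obstr} has two parts. We first attach to each input word a set of classes, and give a criterion for two words to have the same set. We then use resonance to join two words with distant responses by a chain along which the criterion applies.

\begin{lem}
\label{lem:rank}
Given a finite uniform bisimulation, let $\omega$ be a word that minimizes $|\delta_\omega(\cQ)|$. If $f_{a\omega w}=f_{a'\omega w'}$ for words $a,a',w,w'$, then $\delta_{a\omega}(\cQ)=\delta_{a'\omega}(\cQ)$.
\end{lem}

\begin{proof}
We have $\delta_{a\omega w}(\cQ)\subset\delta_{a\omega}(\cQ)$ and $|\delta_{a\omega}(\cQ)|\le|\delta_\omega(\cQ)|$. By minimality, the inclusion is an equality. The same holds for $a'$ and $w'$. Finally, $f_{a\omega w}=f_{a'\omega w'}$ implies $\delta_{a\omega w}=\delta_{a'\omega w'}$.
\end{proof}

Let $A$, $g$, $v$, $h$ and $H$ be as in Theorem~\ref{thm:obstr}. Let $d=\deg g$, and let $\gamma$ be a root of $g$ with $|\gamma|=1$. Since $g$ is irreducible, its roots are simple and nonzero.

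The minimal polynomial of $v$ with respect to $A$ is nonconstant and divides $g$. Let $\lambda$ be one of its roots. The polynomial $g_\lambda(z)=g(z)/(1-z/\lambda)$ does not vanish at $\lambda$, so $g_\lambda(A)v\ne0$. Choose $\alpha_0\in\mathbb C$ with $\re(\alpha_0g_\lambda(A)v)\neq0$, and define the real formal power series
\[
\xi=\sum_{i\ge0}\re(\alpha_0\lambda^{-i})\,z^i,\qquad G=g\xi .
\]
The coefficients of $G$ are the real parts of those of $\alpha_0g_\lambda$. Hence $G$ is a polynomial of degree less than $d$, and $G(A)v\ne0$. Set
\begin{equation}
\label{eq:mu}
\mu=\frac{2\|G(A)v\|_1}{\|G\|_\infty},\qquad\theta_0=\frac{H-h+\frac18}{\|G\|_\infty}.
\end{equation}

\begin{lem}
\label{lem:kron}
For every integer $W\ge1$ and every $\eta>0$, there is $R>0$ with the following property. For each $\alpha\in\mathbb C$ there is $\zeta\in\mathbb C$, $|\zeta|\le R$, such that $\re(\alpha\lambda^{-j}+\zeta\gamma^{-j})$ is within $\eta$ of an integer for all $0\le j<W$.
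\end{lem}

\begin{proof}
The points $(\re(\zeta\gamma^{-j}))_{j<W}$, $\zeta\in\mathbb C$, form a subgroup $\mathcal H$ of $\R^W/\Z^W$. Suppose that an integer vector $(n_j)$ annihilates $\mathcal H$. Then $\re(\zeta\sum_jn_j\gamma^{-j})\in\Z$ for all $\zeta$, which forces $\sum_jn_j\gamma^{-j}=0$. Since $\lambda$ and $\gamma$ are conjugate, also $\sum_jn_j\lambda^{-j}=0$.

By (F4), the point $(-\re(\alpha\lambda^{-j}))_{j<W}$ therefore lies in $\cl(\mathcal H)$ for every $\alpha$. By compactness, finitely many points of $\mathcal H$ form an $\eta$-net of $\cl(\mathcal H)$. Take $R$ larger than the corresponding values of $|\zeta|$.
\end{proof}

Since $A$ is Schur stable, every power series with bounded coefficients converges absolutely at $A$. The next lemma expands each point of a segment in bounded integer digits, leaving a long block of zeros into which $\omega$ can be inserted.

\begin{lem}
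\label{lem:chain}
Fix an integer $L\ge0$. For every sufficiently large $k$, there are $\beta>0$ and integer power series $P^\theta$, $\theta\in[-\theta_0,\theta_0]$, such that:
\begin{enumerate}
\item[(i)] $\|P^\theta\|_\infty\le H$, and $P_i^\theta=0$ for $k\le i<k+L$;
\item[(ii)] $P^\theta(A)v=\theta\,G(A)v$;
\item[(iii)] if $|\theta-\theta'|\le\beta$, there are $E,E'\in\Z[z]$ with $\|E\|_\infty,\|E'\|_\infty\le H$ such that
\[
[P^\theta]_k+z^{k+L}E\equiv[P^{\theta'}]_k+z^{k+L}E'\pmod g .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:kron} with $W=L+d$ and $\eta=1/(2\|g\|_1)$. Fix an integer $T\ge8dR\|g\|_1$, and let $k\ge T+d$. Put
\[
I=\{k-d,\dots,k+L-1\},\qquad\chi_i=\max\{0,\,1-\operatorname{dist}(i,I)/T\}\quad(i\in\Z).
\]
Then $\chi$ has finite support, equals $1$ on $I$, and vanishes for $i\le0$.

Given $\theta$, choose $\zeta$ by Lemma~\ref{lem:kron} for $\alpha=\theta\alpha_0\lambda^{-(k-d)}$. Let $s_i=\re(\zeta\gamma^{-(i-k+d)})$ for $i\in\Z$. Then $|s_i|\le R$ because $|\gamma|=1$, and $\sum_{j=0}^dg_js_{i-j}=0$ because $g(\gamma)=0$. Define
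\[
S^\theta=\sum_{i\ge0}\chi_is_iz^i,\qquad Y^\theta=\theta\xi+S^\theta .
\]
The series $S^\theta$ is a polynomial. By the choice of $\zeta$, the coefficient $Y_i^\theta$ is within $\eta$ of an integer for each $i\in I$. Moreover,
\[
(gS^\theta)_i=\sum_{j=0}^dg_j(\chi_{i-j}-\chi_i)s_{i-j}.
\]
Hence $\|gS^\theta\|_\infty\le dR\|g\|_1/T\le\frac18$, and $(gS^\theta)_i=0$ for $k\le i<k+L$.

Let $\rd$ round every coefficient to the nearest integer, with ties rounded up. Define
\begin{equation}
\label{eq:P}
P^\theta=g\,\rd(Y^\theta)=\theta G+gS^\theta+g\,\big(\rd(Y^\theta)-Y^\theta\big).
\end{equation}
Since $\|g\|_1/2\le h+\frac12$, we obtain
\begin{equation}
\label{eq:height}
\|P^\theta\|_\infty\le\big(H-h+\tfrac18\big)+\tfrac18+\big(h+\tfrac12\big)=H+\tfrac34 .
\end{equation}
The coefficients are integers, so $\|P^\theta\|_\infty\le H$. For $k\le i<k+L$, the first two terms on the right of \eqref{eq:P} have zero $i$th coefficient. The third contributes at most $\eta\|g\|_1=\frac12$ in absolute value, because $i-d,\dots,i\in I$. Thus $P_i^\theta=0$, which proves (i).

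By \eqref{eq:P}, $P^\theta-\theta G$ is $g$ times a series with bounded coefficients. Since $g(A)v=0$, this proves (ii).

For (iii), let $\xi^+=\xi-[\xi]_{k+L}$. The series $g\xi^+=G-g[\xi]_{k+L}$ is a polynomial, so we can choose $\beta>0$ with $\beta\|g\xi^+\|_\infty\le\frac18$. Given $|\theta-\theta'|\le\beta$, put
\[
\tilde Y=Y^{\theta'}+(\theta-\theta')\xi^+,\qquad\tilde P=g\,\rd(\tilde Y).
\]
The estimate \eqref{eq:height} for $\tilde P$ has one extra term, of size at most $\frac18$. So $\|\tilde P\|_\infty\le H+\frac78$, and hence $\|\tilde P\|_\infty\le H$. Also, $\tilde P$ agrees with $P^{\theta'}$ at all indices below $k+L$.

On the other hand, $\tilde Y_i=\theta\xi_i=Y_i^\theta$ for all large $i$. Therefore $P^\theta-\tilde P=gZ$ for a polynomial $Z\in\Z[z]$. For all large $k'$ we get $[P^\theta]_{k'}-[\tilde P]_{k'}=gZ$. By (i), these two truncations have the form required in (iii).
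\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obstr}]
Let a finite uniform bisimulation on an invariant set be given. Choose $\omega$ as in Lemma~\ref{lem:rank}, and fix a representative $x_q$ of each class $q$. Apply Lemma~\ref{lem:chain} with $L=|\omega|+p$ and a large $k$.

For $P\in\Z[z]$ with $\|P\|_\infty\le H$ and $\deg P<l$, let $w(P,l)$ be the word of length $l+p$ whose letter of index $j$ is $\sum_{i=0}^pP_{j-i}\ell_i$. These letters belong to $\cU$ by \eqref{eq:alphabet}, and
\[
f_{w(P,l)}(0)=P(A)v .
\]
Put $a^\theta=w([P^\theta]_k,k)$.

Let $|\theta-\theta'|\le\beta$, and take $E,E'$ from Lemma~\ref{lem:chain}(iii). Set $w=w(E,l)$ and $w'=w(E',l)$ for a common large $l$. Since $|a^\theta\omega|=k+L$,
\[
f_{a^\theta\omega w}(0)=\big([P^\theta]_k+z^{k+L}E\big)(A)\,v+A^{k+p}f_\omega(0),
\]
and similarly for $\theta'$, $w'$ and $E'$. The two values are equal because $g(A)v=0$. The two words have the same length, so $f_{a^\theta\omega w}=f_{a^{\theta'}\omega w'}$ as maps. Lemma~\ref{lem:rank} now gives $\delta_{a^\theta\omega}(\cQ)=\delta_{a^{\theta'}\omega}(\cQ)$.

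Moving from $-\theta_0$ to $\theta_0$ in steps of size at most $\beta$, we conclude that $\delta_{a^\theta\omega}(\cQ)$ does not depend on $\theta$. Any class in this common image contains two points
\[
f_{a^{\theta_0}\omega}(x_q)\qquad\text{and}\qquad f_{a^{-\theta_0}\omega}(x_{q'})
\]
for suitable $q,q'\in\cQ$. By Lemma~\ref{lem:chain}(i) and (ii), they differ from $\theta_0G(A)v$ and $-\theta_0G(A)v$, respectively, by at most
\[
H\sum_{i\ge k}\|A^iv\|_1+\|A^{k+p}\|_1\max_{q\in\cQ}\|f_\omega(x_q)\|_1 .
\]
This tends to zero as $k\to\infty$. There are finitely many classes, so one of them has diameter at least $2\theta_0\|G(A)v\|_1=\mu(H-h+\frac18)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For admissible $\cU$ we have $\cM\subset\sum_iA^iB\cL$. So (c) implies (b) by Theorem~\ref{thm:fine}. Clearly (b) implies (a).

Assume (a). Let $\cU$ consist of $0$ and a basis of $\R^m$ chosen from $\cL$. It is admissible because $B\ne0$. The set $\cA$ is a finite union of bounded classes, so Lemma~\ref{lem:bounded} gives $A^iB\to0$. By controllability, $A^i\to0$, and $A$ is Schur stable.

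Suppose that $g(A)v=0$ for a resonant $g$ and a nonzero $v=\sum_{i\le p}A^iB\ell_i$ with $\ell_i\in\cL$. Since $g$ has at least two nonzero coefficients, $h\ge1$. The right side of \eqref{eq:alphabet}, with $H=h$, is then an admissible alphabet. For this alphabet, Theorem~\ref{thm:obstr} contradicts (a). Hence (c) holds.

Finally, if $\cL=\R^m$, then $\sum_iA^iB\cL=\R^n$. The real matrix $g(A)$ has a nonzero kernel exactly when some eigenvalue of $A$ is a root of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
The set $\cK=\cl(\cA)$ is compact and invariant. Given a separated bisimulation, the closures $\cK_q$ of its classes are disjoint nonempty compact sets covering $\cK$. So $\cK$ has at least $|\cQ|$ components.

By continuity, $f_u(\cK_q)\subset\cK_{\delta_u(q)}$. For small $\eta>0$, the open sets $\mathcal X_q=\cK_q+\{x:\|x\|_*<\eta\}$ are disjoint. By \eqref{eq:norm}, they satisfy $f_u(\mathcal X_q)\subset\mathcal X_{\delta_u(q)}$. This is the required extension.

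Conversely, suppose that $\cK$ has at least $j$ components. By repeatedly splitting a disconnected piece, we partition $\cK$ into $j$ nonempty compact pieces. Let $\eta>0$ be the least distance between two pieces. For $x,x'\in\cK$, declare $x\sim x'$ if $f_w(x)$ and $f_w(x')$ lie in the same piece for every word $w$. This relation satisfies \eqref{eq:bisim} and refines the partition.

All but finitely many words satisfy $\diam f_w(\cK)<\eta$, and these impose no condition. Hence there are finitely many classes, and each is compact. The classes are therefore at positive distance from one another and relatively open in $\cK$. In particular, each of them meets $\cA$. The restriction of $\sim$ to $\cA$ is separated and has at least $j$ classes.
\end{proof}

\section{Illustrative Examples}
\label{sec:eg}

Example~\ref{eg:overlap} lies outside the sufficient conditions of \cite{FT15}. Example~\ref{eg:plane} compares model sizes on a system from that paper. Example~\ref{eg:salem} exhibits the arithmetic obstruction.

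\begin{eg}
\label{eg:overlap}
Let $A=\frac23$, $B=1$ and $\cU=\{0,1,2,3\}$. Then $\cl(\cA)=[0,9]$ is connected. The words $(2,0)$ and $(0,3)$ lead to the same state, so even the most recent input is not a function of the state.

Here \eqref{eq:adj} reads $(3-2z)X=3E$. By (F3), every loop has $c_j=3n_j$ with $n_j\in\Z$. The constraint $|3n_{j+1}-2n_j|\le3$ gives $|n_j|\le1$ by induction. Since $0,\pm3,0$ are loops, $\cC=\{0,\pm3\}$. Theorem~\ref{thm:fine} yields $\epsilon$-fine bisimulations with $O(1/\epsilon)$ classes, while $N(\epsilon)=\lceil9/\epsilon\rceil$.

The simplest case of Lemma~\ref{lem:update} is $\Gamma=\{0\}$. It gives the two classes
\[
\mathcal X_1=\{x\in\cA:x+3\in\cA\},\qquad\mathcal X_2=\{x\in\cA:x-3\in\cA\}.
\]
Input $0$ sends both classes into $\mathcal X_1$, input $3$ sends both into $\mathcal X_2$, and inputs $1$ and $2$ preserve each class. The closures of the classes are $[0,6]$ and $[3,9]$, so the classes interlace.
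\end{eg}

\begin{eg}
\label{eg:plane}
Consider the system of \cite[Example 4]{FT15}:
\[
A=\begin{bmatrix}0.25&-0.15\\0&0.1\end{bmatrix},\qquad B=I,\qquad\cU=\{(0,0),\ (\pm1,0),\ (0,\pm1)\}.
\]
Algorithm 2 of \cite{FT15} produces $5^k$ open classes with diameter of order $4^{-k}$. To reach accuracy $\epsilon$, it needs on the order of $\epsilon^{-\log_45}$ classes, and $\log_45>1.16$.

In the coordinates $(x_1-x_2,\,x_2)$, the state matrix is $\operatorname{diag}(\frac14,\frac1{10})$, and the first coordinate of the input takes only three values. Let $k=\lceil\log_4(1/\epsilon)\rceil$ and $j=\lceil\log_{10}(1/\epsilon)\rceil$. The last $j$ inputs, together with the first coordinates of the $k-j$ inputs before them, determine the state to within $O(\epsilon)$. Hence
\[
N(\epsilon)=O(5^j3^{k-j})=O(\epsilon^{-s}),\qquad s=\log_43+\log_{10}\tfrac53<1.02 .
\]
Algorithm~\ref{algo} therefore gives an $\epsilon$-fine bisimulation on $\cA$ with $O(\epsilon^{-1.02})$ classes.
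\end{eg}

\begin{eg}
\label{eg:salem}
The irreducible polynomial $g=z^4-z^3-z^2-z+1$ has two roots on the unit circle and a real root $\lambda=0.58069\ldots$. Let $A=\lambda$, $B=1$ and $\cU=\{-H,\dots,H\}$ with $H\ge2$. Theorem~\ref{thm:obstr} applies with $v=\ell_0=1$ and $h=2$. Taking $\alpha_0=1$, we find
\[
G\approx1+0.722z+0.243z^2-0.581z^3,
\]
and \eqref{eq:mu} gives $\mu>2.77$.

Thus, with five input letters, every finite uniform bisimulation has a class of diameter greater than $\frac13$. Since $\diam(\cA)=2H/(1-\lambda)<4.78H$, for large $H$ some class has diameter greater than $\frac12\diam(\cA)$. In contrast, if $\lambda$ is replaced by any rational or transcendental number in $(0,1)$, then arbitrarily fine bisimulations exist on $\cA$ for every $H$.
\end{eg}

\section{Conclusions}
\label{sec:concl}

For alphabets containing zero, finite uniform bisimulations exist on every nonzero set of forced responses. For a controllable pair, they can be made arbitrarily fine for all such alphabets exactly when $A$ is Schur stable and has no resonant eigenvalue. In that case the number of classes can be kept within a constant factor of the covering number. For stable systems, disconnectedness of $\cl(\cA)$ characterizes the existence of separated bisimulations.

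Three questions remain open. The first is to decide fineness for a fixed resonant system whose carry set is infinite but whose alphabet is too small for Theorem~\ref{thm:obstr}. The second is to reduce the constant $\kappa$, for which our bound is exponential in $|\cC|$. The third is to characterize the systems with a regular bisimulation that splits $\cA$.

\section{Appendix}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] If $M$ is a finitely generated module over a commutative Noetherian ring and $\mathfrak m$ is an ideal, then every element of $\bigcap_k\mathfrak m^kM$ is annihilated by some element of $1+\mathfrak m$ (Krull's theorem, \cite[Theorem 10.17]{AM69}). The quotient of $\Z[z]$ by a maximal ideal is a finite field \cite[Chapter 7]{AM69}.
\item[(F2)] Every finitely generated $\Q[z]$-module is a finite direct sum of modules $\Q[z]$ and $\Q[z]/(g^k)$, with $g$ irreducible and $k\ge1$ \cite[Chapter III]{Lang}.
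\item[(F3)] A polynomial $\phi\in\Z[z]$ is primitive if its coefficients have greatest common divisor one. If $\phi$ is primitive, $X\in\Q[z]$ and $\phi X\in\Z[z]$, then $X\in\Z[z]$ (Gauss's lemma, \cite[Chapter IV]{Lang}).
\item[(F4)] An integer vector $(n_j)$ annihilates $y\in\R^W/\Z^W$ if $\sum_jn_jy_j\in\Z$. A point lies in the closure of a subgroup $\mathcal H$ of $\R^W/\Z^W$ if and only if it is annihilated by every integer vector that annihilates $\mathcal H$ (Kronecker's theorem; see \cite[Section 2.1]{Rudin}).
\end{enumerate}

\end{document}
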